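\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cU{\mathcal{U}}
\def\per{\mathrm{per}}
\DeclareMathOperator{\dist}{dist}

\title{Convexity of the first Fermi pocket, and flexibility of the second band, in a planar inverse band problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which functions can be approached by the lowest bands of a periodic Schr\"odinger operator in the plane. For every bounded real potential, and every energy strictly between the bottom of the spectrum and the lowest antiperiodic eigenvalue, we prove that the Fermi curve is a single convex curve with positive curvature. This range of energies is optimal. After a linear change of variables, the curvature obeys bounds that depend only on how far the curve is from the antiperiodic quasi-momenta. These bounds pass to all uniform limits of first bands of planar scalar media. We then show that the second band behaves in the opposite way: up to an affine change of the energy, it can approach any even continuous function of one component of the quasi-momentum.
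\end{abstract}

\section{Introduction}

This article deals with the inverse band structure problem for operators $H^V:=-\Delta+V$ on $L^2(\R^2)$, where $V$ is real and periodic. By Bloch-Floquet theory, $H^V$ is described by a sequence of band functions $\varepsilon^V_1\le\varepsilon_2^V\le\cdots$ of the quasi-momentum $q\in\R^2$. Their level sets are the Fermi curves, or isofrequency contours.

In dimension one, Bakhta, Ehrlacher and Gontier~\cite{BEG} look for a potential whose lowest bands fit given targets. They prove that a best fit of the first band exists among measures with a fixed, sufficiently negative, lower bound. Their targets are monotone on half of the Brillouin zone, because every band of a Hill's operator is. They note that no explicit description of the attainable first bands is available, and that their arguments are confined to dimension one. In the plane, a question comes before any optimisation: {\em what replaces monotonicity, that is, which constraints on the shape of the first bands hold for all potentials?}

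\medskip

The first band has a non-degenerate minimum at $q=0$~\cite{KS}. Its level curves are therefore convex in a window of energies, which depends on $V$. Kutsenko, Shuvalov, Norris and Poncelet~\cite{KSNP} proved that the first closed isofrequency contour is convex for layered media, where the problem reduces to an ordinary differential equation. Positive curvature of the Fermi curve is a hypothesis in the $L^p$ limiting absorption principle of Mandel~\cite{Mandel}, who checks it for separable potentials close to constants. For higher bands, global extrema are attained at isolated points~\cite{FK}, which need not be points of symmetry~\cite{HKSW}.

\medskip

We prove that, for every bounded potential, the Fermi curve around the minimum of the first band has positive curvature {\em for as long as it stays closed} (Theorem~\ref{thm:convex}). The result comes with estimates that do not involve the potential, so it extends to two-phase scalar media and to limits of first bands (Theorem~\ref{thm:limits}). This gives explicit necessary conditions on a target. We do not claim that they are sufficient. In dimension one all bands are monotone, and one could expect that the complexity of a planar band is bounded in terms of its index. This is false from the second band on (Theorem~\ref{thm:second}).

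\medskip

The proof of convexity counts tangent lines to the complex Fermi curve, and borrows from two theories. Ilina, Krichever and Nekrasov~\cite{IKN}, building on~\cite{Krichever}, showed by deformation that the zero-energy curve of a positive analytic potential has the maximal number of real ovals, and that the poles of the Bloch function lie on them. The discrete counterpart is the Harnack property of dimer spectral curves~\cite{KOS,KO}. Comparing the degree of the logarithmic Gauss map with the contribution of the real ovals is an idea of Mikhalkin~\cite{Mikhalkin}. We work inside the spectrum, where the operator is no longer positive. A nodal argument shows that at most one oval has been lost, and this leaves room for exactly one convex Fermi curve.

\medskip

The paper is organised as follows. Section~\ref{sec:main} introduces the complex Fermi curve and states the results. Section~\ref{sec:proofs} contains the proofs for the first band, and Section~\ref{sec:second} the construction for the second one. The Appendix explains how to pass from planar graphs to potentials.

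\section{Spectral decomposition of planar periodic operators, and main results}
\label{sec:main}

\subsection{Bloch-Floquet decomposition}
\label{sec:bloch}

We refer to~\cite{Kuchment} for the facts recalled here. Let $\Lambda\subset\R^2$ be a lattice with unit cell $\Gamma$, and let $\Lambda^*:=\{g:\ g\cdot\Lambda\subset2\pi\Z\}$. A function $\psi$ is {\em $k$-quasi-periodic}, for $k\in\C^2$, if $\psi(x+\gamma)=e^{ik\cdot\gamma}\psi(x)$ for all $\gamma\in\Lambda$. The points of
\[
\cP:=\tfrac12\Lambda^*\setminus\Lambda^*
\]
are called {\em half-periods}. They form three classes modulo $\Lambda^*$, and the corresponding quasi-periodic functions are called antiperiodic. For a $\Lambda^*$-periodic function $b$, we set $b_*:=\min_\cP b$.

A {\em medium} is a triple $(A,\rho,V)$ of real, bounded, measurable, $\Lambda$-periodic coefficients, where $A$ is a symmetric $2\times2$ matrix, and $A$ and $\rho$ are bounded from below by a positive constant. The value at $q\in\R^2$ of its $m$-th band is the $m$-th min-max level of
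\[
\frac{\int_\Gamma A\nabla\psi\cdot\nabla\overline\psi+V|\psi|^2}{\int_\Gamma\rho|\psi|^2}
\]
over $q$-quasi-periodic $\psi\in H^1_{\rm loc}$. When $A={\rm Id}$ and $\rho=1$, it is denoted by $\varepsilon_m^V(q)$. If the coefficients converge almost everywhere, with uniform bounds, then each band converges uniformly. This follows from the min-max principle and weak lower semi-continuity. In particular, we may always mollify a medium.

We denote by $\cB$ the closure, for the uniform norm, of the set of first bands of all media. This set is stable under $b\mapsto\alpha b+\beta$, for $\alpha>0$ and $\beta\in\R$.

\subsection{The complex Fermi curve}
\label{sec:curve}

For $W\in L^\infty_\per$, which will be $V-E$, and for $k\in\C^2$, we set
\[
L_W(k):=(-i\nabla+k)\cdot(-i\nabla+k)+W:\ H^2_\per\to L^2_\per .
\]
These operators are Fredholm of index zero. If $u\ne0$ is in the kernel, then $\psi=e^{ik\cdot x}u$ is a {\em Bloch solution} of $-\Delta\psi+W\psi=0$. The {\em complex Fermi curve} $\cC_W$ is the set of points of $\cM:=\C^2/\Lambda^*\simeq(\C^*)^2$ at which a Bloch solution exists.

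Near a point where the kernel has dimension $r$, the Lyapunov-Schmidt reduction identifies $\ker L_W(k)$ with the kernel of an $r\times r$ matrix $M$. The matrix and the identification are holomorphic in $(k,W)$, and $M$ vanishes at the given point. The local equation $F:=\det M$ of $\cC_W$ is well defined up to a non-vanishing holomorphic factor. Note that $dF\ne0$ forces $r=1$.

Let $e\in\R^2\setminus\{0\}$. An {\em $e$-tangency} is a point where $F=\partial_eF=0$. Its multiplicity is the intersection number $\dim\mathcal O_k/(F,\partial_eF)$. It is simple if and only if $dF\neq0$ and $\partial_e^2F\ne0$. A point of $\cC_W$ where $dF=0$ is thus a multiple $e$-tangency for every $e$.

We write $k=q+ip$ with $q,p\in\R^2$, and $y:=p^\perp=(-p_2,p_1)$. We also use the holomorphic coordinates $\zeta:=k_1+ik_2$ and $\eta:=k_1-ik_2$. Identifying vectors of $\R^2$ with complex numbers, we have
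\begin{equation}\label{eq:coord}
k\cdot k=\zeta\eta,\qquad \zeta=q+y,\qquad\overline\eta=q-y,\qquad \partial_e=e\,\partial_\zeta+\overline e\,\partial_\eta .
\end{equation}
By transposition, $k\mapsto-k$ preserves $\cC_W$ and the multiplicities. If $W$ is real, $\cC_W$ is also preserved by the conjugation $k\mapsto-\overline k$. We distinguish two subsets:
\[
\cC_W^{\R}:=\{k\in\cC_W:\ 2q\in\Lambda^*\}\qquad\text{and}\qquad\Phi_W:=\{k\in\cC_W:\ p=0\}.
\]
The first one is the fixed set of the conjugation, and its elements are called {\em real points}. At a real point, the space of Bloch solutions is spanned by real functions. The second one is the physical Fermi curve.

\subsection{Main results}

A {\em symmetric convex body} is a compact convex set $K=-K$ with non-empty interior.

\begin{theorem}\label{thm:convex}
Let $V\in L^\infty_\per(\R^2)$ be real, and let $E_*:=\min_\cP\varepsilon_1^V$ be the lowest antiperiodic eigenvalue of $H^V$.
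\begin{enumerate}
\item[(i)] If $\varepsilon_1^V(0)<E<E_*$, then $\{\varepsilon_1^V\le E\}$ is the disjoint union of the $\Lambda^*$-translates of a symmetric convex body $K$. The curve $\partial K$ is analytic and has positive curvature everywhere. Moreover, $\nabla\varepsilon_1^V\neq0$ on $\partial K$, and $\varepsilon_2^V>E$ on $\R^2$.
\item[(ii)] If $E\ge E_*$, then $\{\varepsilon_1^V\le E\}$ contains a straight line through the origin.
\end{enumerate}
\end{theorem}

So the component of $\{\varepsilon_1^V\le E\}$ that contains the origin is convex whenever it is bounded. For the inverse problem, we need a version which is uniform in the coefficients.

\begin{theorem}\label{thm:limits}
There is a function $c:(1,\infty)\to[1,\infty)$, independent of the lattice and satisfying $c(R)=1+O(R^{-2})$ as $R\to\infty$, with the following property. Let $b\in\cB$ and $b(0)<E<b_*$. Then $\{b\le E\}$ is the disjoint union of the $\Lambda^*$-translates of a symmetric convex body $K$, whose boundary is analytic with positive curvature. If $R>1$ and the dilated body $RK$ contains no half-period, then the image of $\partial K$ by a suitable invertible linear map has curvature between $1/c(R)$ and $c(R)$.
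\end{theorem}

In particular, a Fermi curve which is far from the half-periods in this sense is almost an ellipse, whatever the contrast or the microstructure of the medium.

\begin{remark}
The functions $\varepsilon_1^V$ are periodic and $\varepsilon_1^V-|q|^2$ is concave, so they are uniformly Lipschitz. Hence, if a continuous target $b$ violates the conclusion of Theorem~\ref{thm:limits}, then the least-squares cost $\int_{\R^2/\Lambda^*}|b-\varepsilon_1^V|^2$, modelled on that of~\cite{BEG}, has a positive infimum over all real $V\in L^\infty_\per$. For instance, let $\Lambda^*=\Z^2$, $s_j:=\sin^2(\pi q_j)$ and
\[
b=s_1+s_2+\beta s_1s_2,\qquad\beta>0 .
\]
This target is even, analytic, and increasing in each variable on $[0,1/2]^2$. But $b(\frac12,0)=b(0,\frac12)=b_*=1<b(\frac14,\frac14)$, so convexity fails for $E$ close to $1$, and $b\notin\cB$. For $\beta=0$, we have $b\in\cB$ by Lemma~\ref{lem:graph}, and $K$ tends to a square as $E\to1$. Thus $c(R)$ cannot stay bounded as $R\to1$.
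\end{remark}

Our last result shows that higher bands obey no such constraints.

\begin{theorem}\label{thm:second}
Let $\Lambda=2\pi\Z^2$ and $m\ge2$. Let $f:\R\to\R$ be continuous, even and $1$-periodic, and let $\lambda\ge0$. There exist smooth real periodic potentials $V_n$, and numbers $\alpha_n>0$ and $\beta_n\in\R$, such that, uniformly on $\R^2$,
\[
\alpha_n\varepsilon_m^{V_n}(q)+\beta_n\to f(q_1)-\lambda\cos(2\pi q_2)\qquad\text{and}\qquad\alpha_n\varepsilon_{m\pm1}^{V_n}+\beta_n\to\pm\infty .
\]
\end{theorem}

Take $\lambda=1$ and $f(q_1)=-\cos(2\pi Nq_1)$. We obtain a second band, isolated by two gaps, with a sublevel set having at least $N$ components in $\R^2/\Lambda^*$. The number of Fermi pockets and the number of local minima are therefore not bounded in terms of the band index.

\medskip

Theorems~\ref{thm:convex} and~\ref{thm:limits} rest on the following count. We fix a basis $(g_1,g_2)$ of $\Lambda^*$, and set, for an integer $N\ge1$,
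\[
\Pi_N:=\left\{s_1g_1+s_2g_2:\ |s_1|,|s_2|<\tfrac N2+\tfrac14\right\},\qquad\cM_N:=\{k\in\cM:\ y\in\Pi_N\}.
\]

\begin{proposition}\label{prop:count}
Let $W\in L^\infty_\per$ be real, and assume that
\begin{equation}\label{eq:H}
\int_\Gamma|\nabla\psi|^2+W|\psi|^2>0\quad\text{for all non-zero antiperiodic }\psi\in H^1_{\rm loc}.
\end{equation}
For every large enough $N$, there is an integer $n$ such that:
\begin{enumerate}
\item[(i)] for all $e\in\R^2\setminus\{0\}$, the $e$-tangencies of $\cC_W$ in $\cM_N$ have total multiplicity $2n+2$;
\item[(ii)] the set $\cC_W^\R\cap\cM_N$ is compact, and has $n$ disjoint non-empty subsets $O_1,\dots,O_n$ which are open and closed in it, and on which $p\ne0$.
\end{enumerate}
\end{proposition}

\section{Proof of Proposition~\ref{prop:count} and of Theorems~\ref{thm:convex} and~\ref{thm:limits}}
\label{sec:proofs}

\subsection{Preliminary lemmas}

The first lemma ensures that nothing we count can cross the boundary of $\cM_N$. It is a simple case of the known asymptotics of Fermi curves~\cite{Krichever,FKT}.

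\begin{lemma}\label{lem:wall}
Let $w_0>0$. For $N$ large enough, the following holds for all complex $W$ with $\|W\|_\infty\le w_0$, and all $y_0\in\partial\Pi_N$. Exactly two points of $\cC_W$ satisfy $y=y_0$. They are not $e$-tangencies for any $e\in\R^2\setminus\{0\}$, and their Bloch solutions vanish nowhere.
\end{lemma}

\begin{proof}
Choose $\delta>0$, independent of $N$, such that $\dist(2y_0,\Lambda^*)\ge8\delta$ on $\partial\Pi_N$, and $|g|\ge8\delta$ on $\Lambda^*\setminus\{0\}$. The operator $L_0(k)$ multiplies $e^{ig\cdot x}$ by $\sigma_g:=(\zeta+g)(\eta+\overline g)$. If $k\in\cC_W$, then $|\sigma_g|\le w_0$ for some $g$, and we may translate $k$ so that $g=0$. Since $\zeta-\overline\eta=2y_0$, one of $|\zeta|,|\eta|$ is at least $|y_0|$. For $N$ large, the other one is then smaller than $\delta$. The two cases are symmetric, and cannot describe the same point of $\cM$. We treat the case $|\eta|<\delta$.

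On the bidisc $\{|\zeta-2y_0|<3\delta,\ |\eta|<3\delta\}$, we have
\[
\sum_{g\ne0}|\sigma_g|^{-2}\le C\sum_{g\neq0}|g|^{-2}|g+2y_0|^{-2}=O(N^{-2}\log N).
\]
So the inverse of $L_0(k)$ on functions of mean zero has norm $o(1)$ from $L^2_\per$ to $L^\infty$. By a Neumann series, the functions $u$ such that $L_W(k)u$ is constant are the multiples of one function $1+v_k$, where $v_k$ has mean zero, is holomorphic in $k$, and $\|v_k\|_\infty=o(1)$. This function has no zero. We may take
\[
F=\zeta\eta+w(k),\qquad w(k):=\frac1{|\Gamma|}\int_\Gamma W(1+v_k).
\]
By Cauchy's estimates, $w$ and its derivatives are $O(1)$ on the concentric bidisc of radius $2\delta$. There, $\partial_eF=\overline e\,\zeta+O(|e|)\neq0$. Finally, if we set $\zeta=2y_0+\overline\eta$, the map $\eta\mapsto-w/\zeta$ is a contraction of the disc $|\eta|\le\delta$. It has exactly one fixed point.
\end{proof}

The second lemma is where the topology of the plane enters.

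\begin{lemma}\label{lem:nodal}
Let $W$ be real and satisfy~\eqref{eq:H}. Let $\psi$ be a real Bloch solution at $k\in\cC_W^\R$, which vanishes somewhere. Then $\nabla\psi\ne0$ on $\{\psi=0\}$. The image of this set in $\R^2/\Lambda$ consists of $\ell\ge1$ disjoint simple closed curves, which have the same primitive homology class $\pm a\in\Lambda$. Moreover, $p\cdot a\ne0$.
\end{lemma}

\begin{proof}
The function $\psi$ is $C^1$, and its zero set is periodic. We use the local description of Hartman and Wintner~\cite{HW}, which holds for bounded potentials (see also~\cite[Section~2]{HHT}): the zeros where $\nabla\psi=0$ are isolated, and at each of them finitely many nodal arcs meet, at least four. The zero set is thus a finite graph $\mathcal G$ in the torus, possibly with circle components.

Let $\Omega$ be a face of $\mathcal G$. We claim that $\Omega$ is neither a disc, nor an annulus of class $a\ne0$ with $p\cdot a=0$. Otherwise, let $\widetilde\Omega\subset\R^2$ be a component of its lift. Its stabiliser $\Lambda_0\subset\Lambda$ is $\{0\}$ or $\Z a$, and $\widetilde\Omega$ is bounded modulo $\Lambda_0$. Since $|\psi(x+\gamma)|=e^{-p\cdot\gamma}|\psi(x)|$, the function $|\psi|$ is $\Lambda_0$-invariant. Choose a non-trivial character $\chi:\Lambda\to\{\pm1\}$ which is trivial on $\Lambda_0$, and set
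\begin{equation}\label{eq:test}
\phi(x+\gamma):=\chi(\gamma)|\psi(x)|\quad\text{for }x\in\widetilde\Omega,\ \gamma\in\Lambda,\qquad\phi:=0\quad\text{elsewhere}.
\end{equation}
The function $\phi$ is Lipschitz and antiperiodic. The equation gives $\int_\Gamma|\nabla\phi|^2+W\phi^2=0$, which contradicts~\eqref{eq:H}.

The Euler characteristics of $\mathcal G$ and of its faces add up to zero. Those of the faces are non-positive, since there is no disc. That of $\mathcal G$ is non-positive, and is negative if there is a vertex. Hence $\mathcal G$ is a union of disjoint circles, on which $\nabla\psi\neq0$. None is contractible, since an innermost one would bound a face which is a disc. They are therefore parallel, of some primitive class $\pm a$, and the faces are annuli of that class. The claim gives $p\cdot a\neq0$.
\end{proof}

We orient $a$ so that $p\cdot a>0$, and call $\ell a\in\Lambda$ the {\em label} of $\psi$. A real Bloch solution without zeros has label $0$. Regular zero sets are stable under $C^1$ perturbations, so the label is locally constant on the projective space of real Bloch solutions at $k$. This space is connected, hence the label only depends on $(k,W)$.

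The label is also locally constant in $(k,W)$, among real points of potentials satisfying~\eqref{eq:H}. Indeed, if $(k_j,W_j)\to(k,W)$ in $\C^2\times L^\infty_\per$, then normalised real Bloch solutions converge in $C^1_{\rm loc}$, up to a subsequence, by elliptic regularity.

\subsection{Proof of Proposition~\ref{prop:count}}

We set $W_t:=tW+1-t$ for $t$ in the complex disc $D:=\{|t|<2\}$. For $t\in[0,1]$, the potential $W_t$ satisfies~\eqref{eq:H}. We take $N$ so large that Lemma~\ref{lem:wall} applies to all $W_t$, and that $\Pi_N$ contains the closed unit disc. Recall that a compact analytic subset of $\cM\simeq(\C^*)^2$ is finite.

\medskip\noindent{\bf Step 1: the constant potential.}
The curve $\cC_{W_0}$ is the image in $\cM$ of the conic $k\cdot k=-1$, whose equations are $q\cdot p=0$ and $|q|^2=|p|^2-1$. For a given $p$, the conic has at most two points $\pm q+ip$. They are identified in $\cM$ when $2q\in\Lambda^*$. The singular points are therefore the points $k_g$, $g\in\Lambda^*\setminus\{0\}$, given by
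\[
q=\frac g2,\qquad y=g\sqrt{\frac14+\frac1{|g|^2}} .
\]
Near $k_g$, we have $M={\rm diag}(F_1,F_2)$ in the basis $(1,e^{-ig\cdot x})$, with $F_1=k\cdot k+1$ and $F_2=(k-g)\cdot(k-g)+1$. At $k_g$, the vectors $g$ and $p$ form a basis of $\R^2$. So $dF_1$ and $dF_2$ are independent, and neither vanishes on a non-zero real vector. We define $n$ as the number of points $k_g$ in $\cM_N$.

A real Bloch solution at $k_g$ is $e^{-p\cdot x}\sin(g\cdot x/2)$. The homology class of its zero set determines $\pm g$, and $p$ changes sign with $g$. Hence the points $k_g$ have distinct labels.

\medskip\noindent{\bf Step 2: proof of (i).}
By Lemma~\ref{lem:wall}, no $e$-tangency of $\cC_{W_t}$ lies on $\partial\cM_N$. Those in $\cM_N$ form a compact analytic set, which is finite. The total multiplicity of the isolated zeros of two holomorphic equations in two variables is conserved under perturbation~\cite[Chapter~5]{GH}. So it does not depend on $t$.

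At $t=0$, each $k_g$ has multiplicity two, because $\partial_eF_1$ and $\partial_eF_2$ do not vanish there. The other tangencies are the two points of the conic where $k\cdot e=0$, and they are simple. The total is $2n+2$.

\medskip\noindent{\bf Step 3: the solutions that vanish at the origin.}
Let $Z$ be the set of $(k,t)\in\cM_N\times D$ such that some Bloch solution for $W_t$ at $k$ vanishes at $x=0$. Let $Z_t$ be its fibre over $t$. Locally, we append to $M$ the row that evaluates at $x=0$. Then $Z$ is the set where a holomorphic $(r+1)\times r$ matrix has rank less than $r$. It is an analytic set whose components have codimension at most two~\cite[Chapter~II]{ACGH}, hence dimension at least one.

By Lemma~\ref{lem:wall}, the projection $Z\to D$ is proper, so its fibres are finite. It follows that $Z$ has pure dimension one, and is a finite branched covering of $D$~\cite[Chapter~1]{Chirka}.

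Let us find its degree. The fibre $Z_0$ consists of the $n$ points $k_g$, since the other Bloch solutions are exponentials. Near $(k_g,0)$, the appended row does not vanish. Its kernel is spanned by a holomorphic vector $z(k,t)$ with $z(k,0)=(1,-1)$, and $Z=\{Mz=0\}$. At $t=0$ these equations read $F_1=F_2=0$. By the implicit function theorem, $Z$ is a graph over $t$ near $(k_g,0)$. The degree is therefore $n$. Consequently, every fibre has at most $n$ points, and near a fibre with $n$ points, $Z$ is the union of $n$ disjoint continuous graphs.

\medskip\noindent{\bf Step 4: proof of (ii).}
Let $I$ be the set of $t\in[0,1]$ such that $Z_t$ consists of $n$ real points with distinct labels. By Step~1, $0\in I$.

The set $I$ is open. Indeed, for real $t$ close to a point of $I$, the conjugation preserves $Z_t$, and cannot exchange two of the $n$ graphs. So the points stay real, and they keep their labels.

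The set $I$ is closed. Let $I\ni t_j\to t$. Up to a subsequence, the points of $Z_{t_j}$ converge to real points of $Z_t$. Labels are locally constant, so the $n$ limits have distinct labels. They are thus distinct, and they exhaust $Z_t$.

Hence $1\in I$, and $n$ distinct non-zero labels occur in $\cC_W^\R\cap\cM_N$. We let $O_1,\dots,O_n$ be the sets of points carrying these labels. They are open and closed in $\cC_W^\R\cap\cM_N$, and $p\ne0$ on them by Lemma~\ref{lem:nodal}.

Finally, there is no real point on $\partial\cM_N$. Indeed, the proof of Lemma~\ref{lem:wall} shows that, on $\cC_W\cap\partial\cM_N$, the vector $2q$ is within $2\delta$ of $\pm2y$ modulo $\Lambda^*$. So $\cC_W^\R\cap\cM_N$ is compact. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}
\label{sec:proofconvex}

Let $\varepsilon_1^V(0)<E<E_*$. The potential $W:=V-E$ satisfies~\eqref{eq:H}, and we drop the index $W$.

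We first show that each $O_j$ carries $e$-tangencies of total multiplicity at least two. Suppose that $\partial_eF\ne0$ at a real point. Then $\cC$ is locally a graph over the variable $e^\perp\cdot k$, and this graph is invariant under the conjugation. So $\cC^\R$ is locally an arc parametrised by $e^\perp\cdot p$. It follows that every point where $e^\perp\cdot p$ is maximal or minimal on the compact set $O_j$ is an $e$-tangency. If $O_j$ has more than one point, this gives two distinct tangencies. If $O_j$ is a single point, it is a tangency for every $e$, so $dF=0$ and the multiplicity is at least two.

The sets $O_j$ do not meet $\Phi$. By Proposition~\ref{prop:count}, we obtain that
\begin{equation}\label{eq:two}
\text{for every $e$, the $e$-tangencies on $\Phi$ have total multiplicity at most two.}
\end{equation}

The set $\Phi$ contains no half-period, by~\eqref{eq:H}. It does not contain $0$ either. Indeed, a real periodic solution has no zero by Lemma~\ref{lem:nodal}, so it would be the ground state, whereas $E>\varepsilon_1^V(0)$. Thus $q\mapsto-q$ has no fixed point on $\Phi$, and tangencies come in pairs of equal multiplicity. By~\eqref{eq:two}, they are all simple.

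In particular, $dF\ne0$ on $\Phi$. At each point of $\Phi$, the energy $E$ is therefore a simple Bloch eigenvalue, and we may take for $F$ the analytic continuation of this eigenvalue, minus $E$. So $\Phi$ is a compact analytic curve in $\R^2/\Lambda^*$. Its curvature does not vanish, since tangencies are simple. It is not empty, because $\varepsilon_1^V-E$ changes sign.

A non-contractible simple closed curve in a flat torus has total signed curvature zero. Every component of $\Phi$ is thus contractible, and bounds an embedded convex disc. Such a component has two tangencies in each direction. By~\eqref{eq:two}, there is only one.

The disc is invariant under $q\mapsto-q$, so its lifts are symmetric about points of $\frac12\Lambda^*$. A lift contains no other point of $\frac12\Lambda^*$, since it would otherwise meet one of its translates. Hence the disc contains exactly one of the four points of $\frac12\Lambda^*/\Lambda^*$. The function $\varepsilon_1^V-E$ has a constant sign on each side of $\Phi$. It is negative at $0$ and positive at the three other points. So the disc is centred at $0$, and equals $\{\varepsilon_1^V\le E\}$. The simple eigenvalue above is $\varepsilon_1^V$, and $dF\ne0$ gives $\nabla\varepsilon_1^V\ne0$. The function $\varepsilon_2^V-E$ vanishes nowhere and is positive on $\cP$, so it is positive. This proves (i).

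\medskip

For (ii), let $\psi$ be a real antiperiodic eigenfunction with eigenvalue $E_*$. Let $\widetilde\Omega$ be a component of $\{\psi>0\}$, with stabiliser $\Lambda_0$. Suppose that $\Lambda_0$ has rank two. Then $\widetilde\Omega$ contains periodic curves in two independent directions, and so does a translate of $\widetilde\Omega$ on which $\psi<0$. This is impossible, because two such curves must cross. So there is a line of vectors $q$ orthogonal to $\Lambda_0$. For these $q$, formula~\eqref{eq:test} with $\chi(\gamma)=e^{iq\cdot\gamma}$ defines a $q$-quasi-periodic function whose Rayleigh quotient is $E_*$. Hence $\varepsilon_1^V(q)\le E_*$. \qed

\subsection{Proof of Theorem~\ref{thm:limits}}

We encode convexity in a form which passes to the limit. Let $K$ be a symmetric convex body and $d>0$. A {\em Schwarz function of width $d$} for $K$ is a $1$-Lipschitz function
\[
S:\{\zeta\in\C:\ \dist(\zeta,K)<d\}\to\C
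\]
which equals $\overline\zeta$ on $K$, and is holomorphic outside $K$. By the Arzel\`a-Ascoli theorem, the existence of such a function is preserved when the bodies converge to a body in the Hausdorff distance, and the widths converge to a positive limit.

\begin{lemma}\label{lem:schwarz}
Let $K$ be as in Theorem~\ref{thm:convex}(i). For every invertible linear map $T$, the body $TK$ has a Schwarz function of width $\dist(T\cP,TK)$.
\end{lemma}

\begin{proof}
{\bf Step 1: the count is saturated.} The sets $\Phi,O_1,\dots,O_n$ carry all the $2n+2$ tangencies in $\cM_N$, two each. There is no other real point in $\cM_N$, since the remaining ones would form a compact open subset of $\cC^\R$, carrying further tangencies. As $N$ is arbitrarily large, $\cC^\R$ is a locally finite union of such sets, which we still denote by $O_j$. The set $\cC^\circ:=\cC\setminus(\cC^\R\cup\Phi)$ has no tangency. It is therefore smooth, and $|d\zeta|\ne|d\eta|$ on it. By~\eqref{eq:coord}, $y$ is a local diffeomorphism on $\cC^\circ$. We now describe the proper map $y:\cC\to\R^2$ near $O_j$ and $\Phi$.

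If $O_j$ has more than one point, its tangencies are simple. It is then a single convex curve with non-vanishing curvature, made of smooth points of $\cC$, on which $q$ is constant. We parametrise it by $k(s)=q+ip(s)$, and extend $p$ to complex values of $s$. Then
\[
{\rm Im}\,k(s+i\sigma)=p(s)-\tfrac12\sigma^2p''(s)+O(\sigma^4).
\]
So $y$ has a fold along $O_j$, and covers twice a collar on the {\em outer} side of $y(O_j)$.

If $O_j$ is a point, then $dF=0$, and $F$ and $\partial_eF$ have intersection number two for all real $e\neq0$. The quadratic part of $F$ is then a product of two independent linear forms, neither of which vanishes on a non-zero real vector. So $\cC$ has two smooth branches, and $y$ maps each of them diffeomorphically onto a neighbourhood of $y(O_j)$.

Near $\Phi$, parametrised by $q(s)$, we have ${\rm Im}\,q(s+i\sigma)=\sigma q'(s)+O(\sigma^3)$, and $q'$ winds once around the origin. So each side of $\Phi$ covers a punctured neighbourhood of $y=0$.

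\medskip\noindent{\bf Step 2: there are two sheets.} Let $B_j$ be the convex hull of $y(O_j)$. Away from $0$ and from the sets $y(O_j)$, the number of preimages of $y$ in $\cC$ is locally constant. It equals two on $\partial\Pi_N$ by Lemma~\ref{lem:wall}, and it drops by two when one enters some $B_j$. Hence it equals
\[
2-2\,\#\{j:\ y\in B_j\}.
\]
So the sets $B_j$ have disjoint interiors, with no sheet above them, and there are only two sheets elsewhere. Each of the local pictures of Step~1 already uses two sheets. It follows that $\{0\}$ and the $B_j$ are pairwise disjoint, that the open set $y(\cC^\circ)$ meets none of them, and that $\cC^\circ$ is a double covering of $U:=\R^2\setminus(\{0\}\cup\bigcup_jB_j)$.

The conjugation preserves $y$, and exchanges $\cC^+:=\{k\in\cC^\circ:\ |d\eta|<|d\zeta|\}$ with its complement in $\cC^\circ$. Therefore $\cC^+$ is a graph $q=Q(y)$ over $U$. By properness, $Q$ extends continuously to $\R^2\setminus\{0\}$, with a constant value in $\frac12\Lambda^*/\Lambda^*$ on each $B_j$.

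As $y\to0$, the limit points of $Q$ lie in $\Phi$. They fill $\Phi$, because $d\eta/d\zeta$ is holomorphic and non-constant near $\Phi$, and has modulus one on it. Since $\Phi$ is contractible, $Q$ lifts to a map into $\R^2$. We choose the lift whose set of limit points at $0$ is $\partial K$.

\medskip\noindent{\bf Step 3: monotonicity.} On $\cC^+$, we have $4\,dq\cdot dy=|d\zeta|^2-|d\eta|^2>0$. A segment avoiding $0$ meets finitely many $B_j$, on which $Q$ is constant. Integrating along it gives $(Q(y)-Q(y'))\cdot(y-y')\ge0$. Taking limits and convex combinations, we find that any two points of the closed set
\[
G:=\{(Q(y),y):\ y\ne0\}\cup(K\times\{0\})
\]
satisfy
\begin{equation}\label{eq:monotone}
(q-q')\cdot(y-y')\ge0 .
\end{equation}
As in~\cite{Minty}, this means that $\eta=\overline{q-y}$ is a $1$-Lipschitz function $S$ of $\zeta=q+y$. It is defined on the closed set $\zeta(G)$, and $S(\zeta)=\overline\zeta$ on $K$.

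Let $\cU:=\{0<\dist(\cdot,K)<\dist(\cP,K)\}$. This set is connected, and it meets $\zeta(G)$ near $\partial K$. Consider $(q,y)\in G$ with $y\in B_j$. We apply~\eqref{eq:monotone} with $q'\in K$ and $y'=0$. This shows that $q\ne0$, and that $\dist(q+y,K)\ge\dist(q,K)$. As $q\in\frac12\Lambda^*\setminus\{0\}$ is a positive integer multiple of a half-period, we get $q+y\notin\cU$.

Thus all points of $\zeta(G)\cap\cU$ come from $\cC^+$, where $\zeta$ is a local holomorphic coordinate. So $\zeta(G)\cap\cU$ is open and closed in $\cU$, hence equal to $\cU$, and $S$ is holomorphic there. This proves the lemma for $T={\rm Id}$.

The statement is invariant under similarities, so we may assume in general that $\det T=1$. The holomorphic map $k\mapsto Tk$ acts by $(q,y)\mapsto(Tq,(T^\top)^{-1}y)$. It preserves~\eqref{eq:monotone} and $dq\cdot dy$, so Step~3 applies to the image of $G$.
\end{proof}

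\begin{lemma}\label{lem:curvature}
There is a function $c:(1,\infty)\to[1,\infty)$, with $c(R)=1+O(R^{-2})$ at infinity, such that the following holds. Let $K$ be a symmetric convex body with $\{|\zeta|\le1\}\subset K\subset\{|\zeta|\le\sqrt2\}$, which has a Schwarz function of width $R-1$. Then $\partial K$ is analytic, and one of its linear images has curvature in $[1/c(R),c(R)]$.
\end{lemma}

\begin{proof}
Let
\[
\varphi(w)=a_0w+\sum_{j\ge1,\ j\text{ odd}}a_jw^{-j},\qquad a_0>0,
\]
be the conformal map from $\{|w|>1\}$ onto $\C\setminus K$. It is continuous up to the unit circle, and $|\varphi(w)|\le\sqrt2|w|$ by the maximum principle. For a convex polygon, the Schwarz-Christoffel formula reads $\varphi'=a_0\prod(1-w_l/w)^{\beta_l}$, with $|w_l|=1$, $\beta_l\ge0$ and $\sum\beta_l=2$. By approximation, $|\varphi'|\le4a_0<6$ for our body $K$.

Set $r:=1+(R-1)/6$. The function $S\circ\varphi$ is holomorphic for $1<|w|<r$. It is bounded by $\sqrt2r$, because $|S(\zeta)|\le|\zeta|$. On the unit circle it equals $\overline\varphi$, so its Laurent coefficient of order $j\geq1$ is $\overline{a_j}$. Hence
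\begin{equation}\label{eq:laurent}
|a_j|\le\sqrt2\,r^{1-j}.
\end{equation}
Thus $\varphi$ extends holomorphically to $|w|>1/r$. Its derivative does not vanish on the circle. Otherwise, $\C\setminus K$ would fill a full angle at a point of $\partial K$, whereas $K$ contains a sector there. So $\partial K$ is analytic, and the restriction of $S$ to the outside of $K$ extends holomorphically across $\partial K$.

On $\partial K$, this extension satisfies $S'=\overline\tau^{\,2}$, where $\tau$ is the unit tangent. The curvature is therefore $|S''|/2$. The function $S'$ is not constant, and $|S'|\le1$ outside $K$, with equality on $\partial K$. Hopf's lemma for $\log|S'|$ gives $S''\ne0$ on $\partial K$. The curvature is thus positive.

For fixed $R$, the bodies satisfying the assumptions form a compact family for the Hausdorff distance. Along a convergent sequence, the maps $\varphi$ converge by Carath\'eodory's kernel theorem. By~\eqref{eq:laurent}, they converge in $C^2$ on the circle. So the curvature is bounded from above and from below by positive constants that depend only on $R$.

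For large $R$, \eqref{eq:laurent} shows that $\varphi(w)=a_0w+a_1/w+O(R^{-2})$ in $C^2$ on the circle. The first two terms parametrise an ellipse whose semi-axes lie in $[1/2,2]$. The linear map sending this ellipse to the unit circle sends $\partial K$ to a curve of curvature $1+O(R^{-2})$.
\end{proof}

We can now prove Theorem~\ref{thm:limits}. Assume first that $b$ is the first band of a smooth medium. By the uniformisation theorem, the torus $\R^2/\Lambda$ with the metric $A^{-1}$ is conformal to a flat torus $\R^2/\Lambda'$. In the new variables, the form $\int A\nabla\psi\cdot\nabla\overline\psi+(V-E\rho)|\psi|^2$ becomes $\int\sigma|\nabla\psi|^2+\widetilde W|\psi|^2$, with smooth coefficients and a scalar $\sigma>0$. The substitution $\phi=\sqrt\sigma\,\psi$ turns it into the form of a Schr\"odinger operator.

These operations act on quasi-momenta by a linear map, which sends the dual lattice to the new dual lattice. They preserve the sign of the lowest eigenvalue of the form. Hence $\{b\le E\}$ is the disjoint union of the translates of a symmetric convex body, for which the conclusion of Lemma~\ref{lem:schwarz} holds.

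Now let $b\in\cB$. It is the uniform limit of first bands $b_n$ of smooth media. With $\delta_n:=\|b_n-b\|_\infty$, we have
\[
\{b\le E\}\subset\{b_n\le E+\delta_n\}\subset\{b\le E+2\delta_n\}.
\]
For large $n$, the middle set is $K_n+\Lambda^*$, with $K_n$ as above. The bodies $K_n$ contain a fixed disc, and their area is at most that of $\R^2/\Lambda^*$. They are therefore uniformly bounded, and a subsequence converges to a symmetric convex body $K$. The inclusions give $\{b\le E\}=K+\Lambda^*$.

Since $E<b_*$, the body $K$ contains no half-period. By convexity it contains no non-zero point of $\frac12\Lambda^*$, so its translates are disjoint. The conclusion of Lemma~\ref{lem:schwarz} passes to the limit.

Let $R>1$ be such that $RK\cap\cP=\emptyset$. Such an $R$ exists, as $K$ is compact. By John's theorem, there is a linear map $T$ such that $TK$ lies between the discs of radii $1$ and $\sqrt2$. The $(R-1)$-neighbourhood of $TK$ is then contained in $R\,TK$, so $\dist(T\cP,TK)\ge R-1$. We conclude with Lemma~\ref{lem:curvature}. \qed

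\section{The second band: proof of Theorem~\ref{thm:second}}
\label{sec:second}

We first construct a discrete model. A {\em planar discrete operator} is a real symmetric periodic matrix $\mathsf H$, indexed by the vertices of a periodic graph which is finite modulo $\Lambda$, and is drawn in the plane with straight edges and no crossing. Its off-diagonal entries are negative on the edges and zero elsewhere. Their absolute values are called weights. The diagonal entries are arbitrary. We denote by $h_1(q)\le h_2(q)\le\cdots$ its bands. By Lemma~\ref{lem:graph}, it is enough to prove Theorem~\ref{thm:second} for these operators. We may also assume $m=2$, since we can add $m-2$ isolated vertices of low energy in each cell.

The idea is to couple the odd state of a dimer to two stacks of horizontal chains, one above and one below. All the chains have positive energy, so they do not change the band index. The sign change of the odd state makes the contributions of the two stacks almost cancel, and their difference can be prescribed.

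\subsection{The discrete model}

We set $\theta_j:=2\pi q_j$ and $\xi:=2-2\cos\theta_1\in[0,4]$. The function $f$ is a continuous function of $\xi$, so we may assume that $f(q_1)=P(\xi)$, where $P$ is a real polynomial of degree less than $J$.

Let $a\in(0,1)$ and $s:=(1-a)^2/a$, so that $|1-ae^{i\theta_1}|^2=a(\xi+s)$. We choose distinct numbers $t_1,\dots,t_J>s$, and define real numbers $c_j$ by
\[
\frac{P(\xi)}{\varpi(\xi)}=\sum_{j=1}^J\frac{c_j}{\xi+t_j},\qquad\text{where}\quad\varpi(\xi):=\prod_{j=1}^J\left(1+\frac\xi{t_j}\right).
\]
For small $\mu\ge0$, the numbers
\[
r_j:=\frac1{a(t_j-s)}\qquad\text{and}\qquad r_j':=1-\mu c_j
\]
are positive. A positive measure with $J$ atoms is, up to its mass, the spectral measure at the first basis vector of a $J\times J$ tridiagonal symmetric matrix with negative off-diagonal entries~\cite{Teschl}. This matrix is obtained by the Gram-Schmidt process, so it depends smoothly on the masses of the atoms. We get two such matrices $\mathsf J,\mathsf J'$, with eigenvalues $t_j$, and two numbers $\omega,\omega'>0$, such that
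\[
\omega^2\left[(\mathsf J+\xi)^{-1}\right]_{11}=\sum_j\frac{r_j}{\xi+t_j},\qquad\omega'^2\left[(\mathsf J'+\xi)^{-1}\right]_{11}=\sum_j\frac{r'_j}{\xi+t_j}.
\]
By Cramer's rule, there is a constant $C_0>0$, independent of $\mu$, such that
\begin{equation}\label{eq:cramer}
2\omega\omega'\left[(\mathsf J+\xi)^{-1}\right]_{J1}\left[(\mathsf J'+\xi)^{-1}\right]_{J1}=\frac{C_0}{\varpi(\xi)^2}+O(\mu).
\end{equation}

In units of $2\pi$, the vertices of one cell are
\[
X=(0,0),\quad Y=\left(\tfrac12,0\right),\quad U_j=\left(\tfrac12,\tfrac j{2J+1}\right),\quad D_j=\left(\tfrac12,-\tfrac j{2J+1}\right),\qquad1\le j\le J .
\]
Given a small $\tau>0$, the operator $\mathsf H$ is the sum of the following terms and of their translates:
\begin{itemize}
\item the matrix $-\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ on the dimer $\{X,Y\}$;
\item the matrices $\mathsf J+2$ on $(U_j)_j$ and $\mathsf J'+2$ on $(D_j)_j$;
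\item edges of weight $1$ from $U_j$ to $U_j+(1,0)$, and from $D_j$ to $D_j+(1,0)$;
\item an edge of weight $\mu\lambda/C_0$ from $U_J$ to $D_J+(0,1)$, omitted if $\lambda=0$;
\item edges of weight $\sqrt2\tau\omega$ from $U_1$ to $Y$, of weight $\sqrt2\tau\omega a$ from $U_1$ to $X+(1,0)$, and of weight $\sqrt2\tau\omega'$ from $D_1$ to $Y$.
\end{itemize}
The graph is a rectangular grid, in which the horizontal edges of one row per period are replaced by the dimers and by one slanted edge per cell. It has no crossing.

\subsection{Computation of the second band}

For $\tau=0$, the Bloch matrix splits into two blocks. The block of the dimer has eigenvalues $-2$ and $0$. The block $\mathsf R(q)$ of the vertices $U_j,D_j$ is $(\mathsf J+\xi)\oplus(\mathsf J'+\xi)$, plus the entry $-\mu\lambda C_0^{-1}e^{i\theta_2}$ at position $(U_J,D_J)$ and its conjugate at $(D_J,U_J)$. For small $\mu$, it is uniformly positive definite. So $0$ is the second eigenvalue, and it is simple, with eigenvector $(\delta_Y-\delta_X)/\sqrt2$.

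The terms of order $\tau$ send this eigenvector to $-\tau v$, where
\[
v:=\omega(1-ae^{i\theta_1})\,\delta_{U_1}+\omega'\,\delta_{D_1}.
\]
Second order perturbation theory gives, uniformly in $q$,
\[
h_2(q)=-\tau^2\langle v,\mathsf R(q)^{-1}v\rangle+O(\tau^3).
\]
The block-diagonal part of $\mathsf R$ contributes to $\langle v,\mathsf R^{-1}v\rangle$ the quantity
\[
a(\xi+s)\sum_j\frac{r_j}{\xi+t_j}+\sum_j\frac{r_j'}{\xi+t_j}=a\sum_jr_j+\sum_j\frac{r_j'-a(t_j-s)r_j}{\xi+t_j}=a\sum_jr_j-\mu\frac{P(\xi)}{\varpi(\xi)} .
\]
We treat the remaining entry to first order in $\mu$, using~\eqref{eq:cramer}. This yields
\[
\frac1\mu\left(\frac{h_2(q)}{\tau^2}+a\sum_jr_j\right)=\frac{P(\xi)}{\varpi(\xi)}-\lambda\,\frac{\cos\theta_2-a\cos(\theta_2-\theta_1)}{\varpi(\xi)^2}+O(\mu)+O\!\left(\frac\tau\mu\right),
\]
where the remainders are uniform in $q$, for fixed $a$ and $t_j$.

We choose successively $a$ small, then the $t_j$ so large that $\varpi$ is close to $1$ on $[0,4]$, then $\mu>0$ small, and finally $\tau$ small. The right-hand side is then as close as we wish to $f(q_1)-\lambda\cos\theta_2$. As $\tau\to0$, the band $h_1$ tends to $-2$, and $h_3$ stays above a positive constant. After the same affine change, they tend uniformly to $-\infty$ and $+\infty$. \qed

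\appendix
\section{From planar graphs to potentials}

The following approximation is in the spirit of the constructions of Colin de Verdi\`ere~\cite{CdV}. We include a proof in the periodic setting.

\begin{lemma}\label{lem:graph}
Let $\mathsf H$ be a planar discrete operator with $r$ vertices per cell. There are smooth real periodic potentials $V_\delta$ such that $\delta^{-1}\varepsilon_m^{V_\delta}\to h_m$ uniformly as $\delta\to0^+$, for all $m\le r$.
\end{lemma}

\begin{proof}
On quasi-periodic vectors $z$, the quadratic form of $\mathsf H$ is $\sum w_{ij}|z_i-z_j|^2+\sum v_i|z_i|^2$. Here the sums run over the edges and the vertices modulo $\Lambda$, the $w_{ij}>0$ are the weights, and $v_i\in\R$.

We thicken the vertices into disjoint discs $\Omega_i$, and the edges into disjoint thin channels $\Omega_{ij}$ joining them, so that the union is a periodic Lipschitz set. Let $\kappa_{ij}>0$ be the minimum of $\int_{\Omega_{ij}}|\nabla\psi|^2$ among functions equal to $0$ and $1$ on the two ends of the channel. We set
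\[
\rho_\delta:=|\Omega_i|^{-1}\ \text{ on }\Omega_i,\qquad\rho_\delta:=\delta\,w_{ij}/\kappa_{ij}\ \text{ on }\Omega_{ij},\qquad\rho_\delta:=\delta^2\ \text{ elsewhere}.
\]
Let $v$ equal $v_i$ on $\Omega_i$, and $0$ elsewhere. Let $e_m^\delta$ be the bands of the medium $(\rho_\delta{\rm Id},\rho_\delta,\delta\rho_\delta v)$. We show that $\delta^{-1}e^\delta_m(q_\delta)\to h_m(q)$ whenever $q_\delta\to q$. This gives uniform convergence.

For the upper bound, we fix compactly supported functions $\chi_i\in H^1(\R^2)$, which are permuted by the translations of $\Lambda$. We take $\chi_i=1$ on $\Omega_i$, $\chi_i$ equal to the minimiser in the adjacent channels, and $\chi_i=0$ on the other discs and channels. The Rayleigh quotient of $\sum z_i\chi_i$ is $\delta$ times that of $z$, up to $O(\delta^2)$. We conclude with the min-max principle.

For the lower bound, let $\psi_\delta$ be one of the first $m$ normalised eigenfunctions. By the upper bound, $\int_\Gamma\rho_\delta|\nabla\psi_\delta|^2\le C\delta$. Up to a subsequence, $\psi_\delta$ converges in each $H^1(\Omega_i)$ to a constant $z_i$, and $z$ is $q$-quasi-periodic. By the trace and Poincar\'e inequalities, $\psi_\delta$ is bounded in each $H^1(\Omega_{ij})$, and $\|\psi_\delta\|^2_{L^2(\Gamma)}\le C/\delta$. The weighted mass outside the discs is therefore $O(\delta)$, so the $m$ limit vectors are orthonormal. By weak lower semi-continuity,
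\[
\liminf_{\delta\to0}\frac1\delta\int_{\Omega_{ij}}\rho_\delta|\nabla\psi_\delta|^2\ge w_{ij}|z_i-z_j|^2 .
\]
The same holds for linear combinations of the eigenfunctions, and the min-max principle gives the lower bound.

Finally, for each $\delta$, we mollify $\rho_\delta$ and $v$ so that the first $r$ bands move by at most $\delta^2$ (see Section~\ref{sec:bloch}). The substitution $\phi=\sqrt{\rho_\delta}\,\psi$ then turns the medium into $H^{V_\delta}$, with $V_\delta=\Delta\sqrt{\rho_\delta}/\sqrt{\rho_\delta}+\delta v$.
\end{proof}

\begin{remark}
The same proof works in $\R^3$, where two copies of the cubic grid can be drawn without meeting. With $s_j=\sin^2(\pi q_j)$, it shows that $\min(s_1+s_2+9s_3,\ 9s_1+s_2+s_3)$ is a uniform limit of rescaled first bands. The small sublevel sets of this function are close to unions of two crossing ellipsoids. So the convexity in Theorem~\ref{thm:convex} fails in dimension three.
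\end{remark}

\end{document}
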